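# Regret of Online Sharp-Calibrated Bayesian Optimization by Kernel Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) usually refits the lengthscales of its Gaussian process (GP) surrogate as data arrive, whereas the classical regret analysis keeps them fixed. Sinaga, Martinelli, Turpeinen and Kaski address this mismatch with *Online Sharp-Calibrated Bayesian Optimization* (OSCBO), and bound its regret by analyzing a constrained primal–dual game. We give a one-page proof of their regret theorem that never examines the game. It compares kernels twice: once to make the confidence bound uniform over lengthscales, and once to bound every posterior variance by that of the true kernel. The algorithm, the Matérn setting and the exploration scale are unchanged. The proof also removes the $T^{3/4}$ term from the bound and applies to every rule for choosing the lengthscales.

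## 1 Introduction

GP-UCB optimizes an unknown function by repeatedly querying the maximizer of an upper confidence bound (UCB). Its analysis rests on two facts: the confidence intervals contain the objective, and their squared widths have a small sum along the queries [2, 3]. Both are classically proved for a single kernel, so both need attention when the kernel depends on the data.

OSCBO [1] selects its lengthscales by online learning with a long-term calibration constraint. The main theorem of that paper, Theorem 6.3, states that with probability at least $1-\delta$,

$$
R_T\le \tilde{\mathcal O}\Big(\big(B+\sqrt{\Gamma_{T-1}+\log(6N/\delta)}\big)\big(T^{3/4}+\sqrt{T\gamma_T(\theta)}\big)\Big). \tag{1}
$$

Here $\gamma_T(\theta)$ is the information gain of the true kernel, $\Gamma_{T-1}$ is the largest information gain in the family, and $N$ is a covering number of the family. The argument in [1] is the only earlier one that we know. It passes through Lipschitz estimates, a feasibility margin, strong duality, two online regret bounds and several stopped martingales.

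**Contributions.** We derive (1) from two short lemmas. The only probabilistic input is the standard self-normalized inequality for one fixed kernel, which also underlies the analysis in [1].

- **Conceptual:** The bound comes from the kernel family and holds for any selection rule. No property of the online learners is needed.
- **Technical:** We treat the covering error as a small diagonal shift of the Gram matrix. This gives uniform confidence intervals with no remainder term.
- **Theoretical:** We obtain (1) without $T^{3/4}$, with explicit constants, for every horizon $T$.

| Step | Argument in [1] | Argument here |
|---|---|---|
| Uniform confidence | Cover, Lipschitz bounds for the posterior mean and variance, tail bound for the observations | Cover and one matrix inequality (Lemma 4.1) |
| Transfer to the true kernel | Feasibility, duality, Lipschitz losses, primal and dual regret, martingale bounds for each calibration exponent | Ratio of two spectral densities (Lemma 4.2) |
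| Summation | GP-UCB argument with remainders | GP-UCB argument (Theorem 4.3) |

## 2 Related Work

**BO with estimated hyperparameters.** Bull [4] compares function spaces across a bounded range of lengthscales to analyze noiseless expected improvement. Wang and de Freitas [5] extend this approach to noisy observations and arbitrary choices within the range, with a bound in terms of the shortest lengthscale. The idea that a bounded range can make the selection rule irrelevant comes from these works. For GP-UCB, Berkenkamp et al. [6] treat decreasing lengthscales, Vakili [7] treats noiseless observations, and Wang [8] studies estimated Matérn parameters for objectives drawn from a GP.

**Comparison of posterior variances.** The closest precursor of Lemma 4.2 is due to Capone, Lederer and Hirche [9, Section 3]. They bound the posterior variance by a multiple of the variance at the shortest lengthscale. For Matérn kernels any admissible lengthscale can serve as the reference. This is a form of the familiar equivalence of Matérn norms, which Teckentrup [10] uses for regression with estimated hyperparameters and which [1] recalls to justify its assumption on $f$. We claim no novelty for the comparison, and include a direct proof.

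**Confidence under adaptive sampling.** The self-normalized inequality and the split of the error into bias and noise are due to Abbasi-Yadkori et al. [11] and, in the kernel form used here, Chowdhury and Gopalan [3]. We take the cover of the hyperparameter set from [1]. Our change is to let the diagonal shift already present in [3, Theorem 1] absorb the covering error. The final summation is that of Srinivas et al. [2].

## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact, let $x^*$ maximize $f:\mathcal X\to\mathbb R$, and fix a horizon $T\ge1$ and $\delta\in(0,1)$.

### 3.1 GP Surrogates with Matérn Kernels

Round $t$ returns $y_t=f(x_t)+\epsilon_t$, and the regret is $R_T=\sum_{t=1}^T(f(x^*)-f(x_t))$. The filtration $(\mathcal F_t)$ includes the algorithm's random choices, so that $x_t$ is $\mathcal F_{t-1}$-measurable. The noise $\epsilon_t$ is $\mathcal F_t$-measurable and satisfies $\mathbb E[e^{a\epsilon_t}\mid\mathcal F_{t-1}]\le e^{a^2R^2/2}$ for all real $a$.

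For lengthscales $\vartheta\in(0,\infty)^d$, the unit-variance Matérn kernel of smoothness $\nu>0$ is [12, Section 4.2]

$$
k_\vartheta(x,x')=\int_{\mathbb R^d} e^{\mathrm i\omega\cdot(x-x')}S_\vartheta(\omega)\,d\omega,
\qquad
S_\vartheta(\omega)=\frac{c_{\nu,d}\prod_j\vartheta_j}{\big(2\nu+\sum_j\vartheta_j^2\omega_j^2\big)^{\nu+d/2}}. \tag{2}
$$

Equal coordinates give the isotropic case. Write $K_\vartheta^t=[k_\vartheta(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_\vartheta(x)=[k_\vartheta(x_i,x)]_{i\le t}$. The posterior mean and variance are

$$
\begin{aligned}
\mu_t(x;\vartheta)&=\mathbf k_\vartheta(x)^\top(K_\vartheta^t+\sigma^2I)^{-1}y_{1:t},\\
\sigma_t^2(x;\vartheta)&=k_\vartheta(x,x)-\mathbf k_\vartheta(x)^\top(K_\vartheta^t+\sigma^2I)^{-1}\mathbf k_\vartheta(x).
\end{aligned}
$$

The proof of [1, Theorem 6.1] sets $\sigma^2=1+2/T$. We allow any $\sigma^2\ge1$. Our standing hypothesis is Assumption 3.1 of [1], for the Matérn family adopted there.

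**Assumption 3.1.** The set $\Theta\subset[\theta_{\min},\theta_{\max}]^d$ is compact, with $\theta_{\min}>0$, and contains the true hyperparameter $\theta$. For every $\vartheta\in\Theta$, the function $f$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_\vartheta$ of $k_\vartheta$.

### 3.2 Hyperparameter Selection and Exploration Scale

Let $\gamma_t(\vartheta)$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K_\vartheta^t)$ over $x_1,\dots,x_t\in\mathcal X$, and put $\Gamma_t=\max_{\vartheta\in\Theta}\gamma_t(\vartheta)$. Both are nondecreasing in $t$. Let $\Theta_0\subset\Theta$ be a smallest $T^{-4}$-cover of $\Theta$ for the distance $\sup_{x,x'}|k_\vartheta(x,x')-k_{\vartheta'}(x,x')|$, and put $N=|\Theta_0|$. The exploration scale of [1] is

$$
\beta_t^{1/2}=B+R\sqrt{2\big(\Gamma_{t-1}+1+\log(6N/\delta)\big)}. \tag{3}
$$

A *selection rule* is any choice of $\mathcal F_{t-1}$-measurable hyperparameters $\hat\theta_{t-1}\in\Theta$. The resulting queries are

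$$
x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \mu_{t-1}(x;\hat\theta_{t-1})+\beta_t^{1/2}\sigma_{t-1}(x;\hat\theta_{t-1}). \tag{4}
$$

OSCBO with UCB acquisition has this form in both its play and recovery phases, and for both calibration exponents. We use nothing else about it.

### 3.3 Concentration for a Fixed Kernel

Write $A\preceq A'$ if $A'-A$ is positive semidefinite. For $A\succeq0$, define

$$
h(A)=A(A+\sigma^2I)^{-1}=I-\sigma^2(A+\sigma^2I)^{-1}.
$$

Inversion reverses the order of positive definite matrices, so $A\preceq A'$ implies $h(A)\preceq h(A')$.

**Theorem 3.2** (Chowdhury and Gopalan [3, Theorem 1]). *Let the queries and noise be as in Section 3.1. Fix a positive semidefinite kernel $k$ with Gram matrices $K^t$, and fix $\eta>0$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $t\ge0$,*

$$
\epsilon_{1:t}^\top h(K^t+\eta I)\,\epsilon_{1:t}\le R^2\log\det\big(I+\sigma^{-2}(K^t+\eta I)\big)+2R^2\log(1/\delta').
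$$

The statement in [3] has $\sigma=1$. Applying it to $k/\sigma^2$ and $\eta/\sigma^2$ gives this form.

## 4 Theoretical Analysis

We first show that the confidence intervals are valid for all lengthscales at once. We then compare their widths, and finally sum over the rounds. Appendix A contains the complete proofs.

### 4.1 Uniform Confidence

**Lemma 4.1.** *Under Assumption 3.1, with probability at least $1-\delta/6$, for all $0\le t<T$, $x\in\mathcal X$ and $\vartheta\in\Theta$,*

$$
|f(x)-\mu_t(x;\vartheta)|\le\beta_{t+1}^{1/2}\,\sigma_t(x;\vartheta).
$$

*Proof sketch.* The noise enters the usual error bound only through $\epsilon_{1:t}^\top h(K_\vartheta^t)\epsilon_{1:t}$. Some $\vartheta'\in\Theta_0$ satisfies $K_\vartheta^t\preceq K_{\vartheta'}^t+T^{-3}I$. Since $h$ is monotone, it suffices to apply Theorem 3.2 on $\Theta_0$.

### 4.2 Sharpness under Any Selection Rule

**Lemma 4.2.** *Put $\kappa=(\theta_{\max}/\theta_{\min})^{2\nu+2d}$. For all queries $x_1,\dots,x_t$, all $x\in\mathcal X$ and all $\vartheta\in\Theta$,*

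$$
\sigma_t^2(x;\vartheta)\le\kappa\,\sigma_t^2(x;\theta).
$$

*Proof sketch.* The posterior variance is the least mean squared error of a linear predictor. Because $S_\vartheta\le\kappa S_\theta$, changing the kernel increases each predictor's error by a factor of at most $\kappa$.

### 4.3 Regret Bound for OSCBO

**Theorem 4.3.** *Under Assumption 3.1, run (4) with the exploration scale (3) and any selection rule. With probability at least $1-\delta/6$,*

$$
R_T\le\sqrt{\frac{8\kappa}{\log(1+\sigma^{-2})}}\;\Big(B+R\sqrt{2\big(\Gamma_{T-1}+1+\log(6N/\delta)\big)}\Big)\sqrt{T\gamma_T(\theta)}. \tag{5}
$$

*In particular, OSCBO satisfies (1).*

*Proof sketch.* Lemma 4.1 bounds each round's regret by the width of the selected interval. Lemma 4.2 converts this to a width under the true kernel, and the fixed-kernel summation applies.

For $\sigma^2=1+2/T$, the leading constant is below $6\sqrt\kappa$. It is independent of $T$, $\delta$, $B$, $R$ and $f$. The right side of (1) is sublinear only if $\Gamma_{T-1}=o(\sqrt T)$, in which case $T^{3/4}$ dominates $\sqrt{T\gamma_T(\theta)}$. Thus (5) has a strictly better rate whenever (1) is sublinear.

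## 5 Discussion

The regret guarantee of OSCBO follows from the comparability of its kernels. With the scale (3), the same guarantee holds for marginal-likelihood refitting within $\Theta$ and for inexact solutions of the OSCBO hyperparameter update. Any advantage of one rule over another must therefore be sought in finer quantities. One candidate is the constant $\kappa$, which is large for wide lengthscale ranges or high dimension. Others are the additive sharpness gap and the calibration violation of [1, Lemma 6.2], which we neither use nor reprove.

---

# Supplementary Materials

- Appendix A gives the entire proof of Theorem 4.3.
- Appendix B examines the conventions on the kernel family and on $\sigma$ inherited from [1]. The proof does not depend on it.

## A Proofs

### A.1 Proof of Lemma 4.1

**Noise bound.** Apply Theorem 3.2 to each $k_{\vartheta'}$ with $\vartheta'\in\Theta_0$, taking $\eta=T^{-3}$ and $\delta'=\delta/(6N)$. All $N$ conclusions hold together with probability at least $1-\delta/6$. Work on this event.

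Fix $t<T$ and $\vartheta\in\Theta$, and choose $\vartheta'\in\Theta_0$ within distance $T^{-4}$ of $\vartheta$. Abbreviate $K=K_\vartheta^t$, $K'=K_{\vartheta'}^t$ and $\epsilon=\epsilon_{1:t}$. The entries of $K-K'$ have modulus at most $T^{-4}$, so its operator norm is at most $tT^{-4}\le\eta$. Hence $K\preceq K'+\eta I$.

Applying $\log(1+a+b)\le\log(1+a)+b$, for $a,b\ge0$, to each eigenvalue gives

$$
\log\det\big(I+\sigma^{-2}(K'+\eta I)\big)\le2\Gamma_t+t\eta\sigma^{-2}\le2(\Gamma_t+1).
$$

By monotonicity of $h$,

$$
\epsilon^\top h(K)\epsilon\le\epsilon^\top h(K'+\eta I)\epsilon\le2R^2\big(\Gamma_t+1+\log(6N/\delta)\big). \tag{S1}
$$

**Prediction error.** Define $\Phi:\mathcal H_\vartheta\to\mathbb R^t$ by $\Phi g=(g(x_i))_{i\le t}$, so that $\Phi\Phi^*=K$. Put $V=\Phi^*\Phi+\sigma^2I$ and $\|g\|_{V^{-1}}^2=\langle g,V^{-1}g\rangle$. The identity $V^{-1}\Phi^*=\Phi^*(K+\sigma^2I)^{-1}$ yields

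$$
\mu_t(\cdot;\vartheta)=V^{-1}\Phi^*y_{1:t},\qquad
\|k_\vartheta(x,\cdot)\|_{V^{-1}}=\frac{\sigma_t(x;\vartheta)}{\sigma},\qquad
\|\Phi^*\epsilon\|_{V^{-1}}^2=\epsilon^\top h(K)\epsilon.
$$

Since $y_{1:t}=\Phi f+\epsilon$, we have $f-\mu_t(\cdot;\vartheta)=V^{-1}(\sigma^2f-\Phi^*\epsilon)$. Moreover $\|f\|_{V^{-1}}\le B/\sigma$, because $V\succeq\sigma^2I$. The reproducing property and Cauchy–Schwarz now give

$$
|f(x)-\mu_t(x;\vartheta)|\le\Big(B+\sigma^{-1}\sqrt{\epsilon^\top h(K)\epsilon}\Big)\,\sigma_t(x;\vartheta).
$$

By (S1) and $\sigma\ge1$, the factor in parentheses is at most $\beta_{t+1}^{1/2}$. ∎

### A.2 Proof of Lemma 4.2

Put $r=\theta_{\max}/\theta_{\min}\ge1$. By (2),

$$
\frac{S_\vartheta(\omega)}{S_\theta(\omega)}
=\Big(\prod_j\frac{\vartheta_j}{\theta_j}\Big)\left(\frac{2\nu+\sum_j\theta_j^2\omega_j^2}{2\nu+\sum_j\vartheta_j^2\omega_j^2}\right)^{\nu+d/2}
\le r^d\,r^{2\nu+d}=\kappa.
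$$

For $w\in\mathbb R^t$, define

$$
E_\vartheta(w)=\int\Big|e^{\mathrm i\omega\cdot x}-\sum_{j\le t}w_je^{\mathrm i\omega\cdot x_j}\Big|^2S_\vartheta(\omega)\,d\omega+\sigma^2\|w\|^2.
$$

Expanding the square gives

$$
E_\vartheta(w)=k_\vartheta(x,x)-2w^\top\mathbf k_\vartheta(x)+w^\top(K_\vartheta^t+\sigma^2I)w,
$$

whose minimum over $w$ is $\sigma_t^2(x;\vartheta)$. Since $S_\vartheta\le\kappa S_\theta$ and $\kappa\ge1$, we have $E_\vartheta(w)\le\kappa E_\theta(w)$ for every $w$. Minimizing both sides proves the lemma. ∎

### A.3 Proof of Theorem 4.3

Work on the event of Lemma 4.1. It holds for all $\vartheta$ simultaneously, and hence for the random choice $\hat\theta_{t-1}$. Using the lemma at $x^*$, then (4), then the lemma at $x_t$, we get

$$
f(x^*)\le\mu_{t-1}(x_t;\hat\theta_{t-1})+\beta_t^{1/2}\sigma_{t-1}(x_t;\hat\theta_{t-1})
\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t;\hat\theta_{t-1}).
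$$

Put $v_t=\sigma_{t-1}^2(x_t;\theta)\in[0,1]$. Lemma 4.2, the inequality $\beta_t\le\beta_T$ and Cauchy–Schwarz give

$$
R_T^2\le4\kappa\beta_T\,T\sum_{t=1}^Tv_t.
$$

By concavity of the logarithm and successive Schur complements,

$$
\log(1+\sigma^{-2})\sum_{t=1}^Tv_t\le\sum_{t=1}^T\log(1+\sigma^{-2}v_t)=\log\det(I+\sigma^{-2}K_\theta^T)\le2\gamma_T(\theta).
$$

These two displays prove (5). OSCBO is an instance of (4), and (5) implies (1). ∎

## B Role of the Standing Conventions

### B.1 Other Lengthscale Families

The result extends to families $k_\vartheta(x,x')=\psi((x-x')/\vartheta)$, with coordinatewise division, where $\psi(0)=1$ and $\psi$ has a radial, nonincreasing spectral density. The squared exponential kernel is an example.

Lemma 4.1 is unchanged. As in [4, 9], $S_\vartheta\le r^dS_{\vartheta_0}$ for $\vartheta_0=(\theta_{\min},\dots,\theta_{\min})$. Appendix A therefore gives (5) with $r^d\gamma_T(\vartheta_0)$ in place of $\kappa\gamma_T(\theta)$.

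If $\mathcal X$ has nonempty interior, a finite number $m$ of translates of $\mathcal X/\theta$ cover $\mathcal X/\vartheta_0$. Group the queries by translate. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). By stationarity, $\gamma_T(\vartheta_0)\le m\gamma_T(\theta)$, so (5) holds with $\kappa=mr^d$.

### B.2 Dependence on the Kernel Family Cannot Be Removed

For abstract kernel families, (1) cannot hold with a constant independent of the family, even for OSCBO. Its follow-the-perturbed-leader update [1, Appendix B.3] minimizes $\sum_{i<t}\big(L_i^s(\vartheta)+\lambda_{i-1}L_i^c(\vartheta)\big)-\langle\zeta,\vartheta\rangle$. Here $\zeta$ is a perturbation, the $\lambda_i$ are dual multipliers, $p\in\{1,2\}$, and

$$
L_t^s(\vartheta)=\frac{\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t;\vartheta))}{\log(1+\sigma^{-2})},\qquad
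L_t^c(\vartheta)=\frac{|y_t-\mu_{t-1}(x_t;\vartheta)|^p}{\big(\beta_t(\sigma_{t-1}^2(x_t;\vartheta)+\sigma^2)\big)^{p/2}}-1.
$$

Recovery starts only when the accumulated calibration loss exceeds a positive threshold.

Take $T\ge2$, $\sigma^2=1+2/T$, $n=T^3$ and $\mathcal X=\{0,\dots,n\}$. For $1\le j\le n$, let $\vartheta^{(j)}=1+j/n$ index the kernel $\mathbb 1[x=x'\in\{0,j\}]$. Let $f=\frac12\mathbb 1_{\{0\}}$ and $B=R=1$, with zero noise, and allow any perturbations with $|\zeta|<T^2$.

Then $L_t^c$ is nonpositive and independent of $\vartheta$, so recovery never starts. A query at $0$ gives all hyperparameters the same sharpness loss. A query at $j\ge1$ charges only $\vartheta^{(j)}$, and the first such charge equals $1$. For every queried $j$ there is an unqueried $j'\ge1$ with $|\vartheta^{(j)}-\vartheta^{(j')}|\le T^{-2}$. Hence the update always selects some $\vartheta^{(j)}$ whose point $j$ is unqueried.

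That point has UCB $\beta_t^{1/2}\ge1$. After seven queries at $0$, the UCB at $0$ is below $\frac12+\frac12\beta_t^{1/2}$. Thus $R_T\ge(T-7)/2$, although $\Gamma_T\le\log(1+T)$ and $N=T^3$.

This does not contradict the usual perturbed-leader guarantees, which require the round's loss function to be fixed before the learner's random draw. In OSCBO the loss depends on that draw through $x_t$. Appendix A invokes no such guarantee and is unaffected.

### B.3 The Exploration Scale Requires a Lower Bound on $\sigma$

For $1/T\le\sigma<1$, Appendix A applies verbatim once $R$ is replaced by $R/\sigma$ in (3) and (5). Without a change to (3), the bound (1) can fail for small $\sigma$.

Take $\mathcal X=\{a,b\}$ and a single Matérn kernel with $k(a,b)=\frac12$. Let $f=k(b,\cdot)$, $B=R=1$, $\delta=\frac14$ and $\sigma=1/\log T$. The noise is zero at $a$ and a fair random sign at $b$. Then $\Gamma_T=\mathcal O(\log T)$, so $\sigma\beta_T^{1/2}\to0$.

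With probability $\frac12$, the first query at $b$ returns $0$. As long as $b$ is not queried again, its UCB is then $o(1)$, while the UCB at $a$ is at least $\frac12-o(1)$, uniformly in the number of queries at $a$. For large $T$, therefore, $R_T\ge(T-1)/2$ with probability at least $\frac12$.
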